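# Optimal reparameterizations for rescaling posterior draws to power posteriors

Claude

*Autonomous unpublished manuscript*

**JEL classification:** C11, C15

**Keywords:** Marginal likelihood; Power posteriors; Importance sampling; Reparameterization; Laplace expansion; Hankel determinant

## Abstract

Li, Wang and Yu (2023) approximate the power posterior with power $b$ by reparameterizing posterior draws and stretching them by $b^{-1/2}$. This paper asks how small the total variation error can be when the reparameterization and the center of stretching are chosen optimally. In smooth regular models with $n$ observations and $q\ge2$ parameters, at powers bounded away from zero, the answer depends on the arithmetic of the grid of powers. On the standard grid $(s/S)^c$ with $S\ge4$, the optimal error is of order $n^{-1}$ if a Bartlett coefficient is nonzero, and an explicit map attains this order. On sufficiently fine grids with rationally independent logarithms, it is $n^{-2k}$ up to a logarithmic factor. Here $k$ indexes the first nonpositive Hankel determinant of the Laplace coefficients, which is assumed to exist and to be nonzero. No family of commuting bijections achieves a better exponent. All the exponents $2,4,\dots,2q$ occur in Gaussian linear regression. For possibly nonregular models whose centered log-likelihood has a nondegenerate limit at every power, the error on a fixed standard grid with $S\ge6$ can be made to vanish if and only if that limit is of gamma type.

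## 1. Introduction

Bayesian model comparison rests on the marginal likelihood, an integral that is rarely available in closed form. Two widely used estimators are thermodynamic integration (Friel and Pettitt, 2008) and steppingstone sampling (Xie et al., 2011). Both are built on power posteriors, and both need a separate simulation at each point of a grid of powers.

Li, Wang and Yu (2023, hereafter LWY) avoid these simulations. They change variables, stretch the posterior draws by $b^{-1/2}$, and correct the result with importance weights. Their justification is a Bernstein–von Mises (BvM) theorem for power posteriors. Related theorems are given by Avella Medina et al. (2022) and Ray et al. (2026). Tawn and Roberts (2019) use the same stretching in parallel tempering.

In LWY, the change of variables serves only to keep the draws inside the parameter space. However, it affects the stretched draws and leaves their target unchanged. It is therefore an infinite-dimensional tuning parameter. In this paper, we ask how accurate the rescaling becomes when this parameter is chosen as well as possible.

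Existing results do not settle the question. First, the BvM theorems give a sufficient condition for the error to vanish, but neither a necessary condition nor an optimal rate. Second, Borges and Pfanzagl (1965), extending Lindley (1958) and Ferguson (1962), show that a one-parameter exponential family generated by a group is of normal or gamma type. Their theorem concerns exact invariance of a whole family, whereas our problem is approximate and involves a finite grid. Third, the Bayesian Bartlett correction of Bickel and Ghosh (1990) approximates the posterior law of the deviance by a gamma law with error $O(n^{-2})$. It suggests what might be attainable but gives no lower bound.

For smooth regular models with $q\ge2$, and for powers bounded away from zero, we find two different answers. On the standard grid, the optimal error is of order $n^{-1}$ when the Bartlett coefficient is nonzero (Theorem 4.2). On a grid with rationally independent logarithms, one smooth reparameterization can imitate any family of commuting bijections (Theorem 3.1). The rate is then governed by the Hankel determinants of the Laplace expansion of the log marginal likelihood. Suppose these determinants are positive below order $k$ and negative at order $k$, and the grid has mesh at most $(\ln n)^{-4}$. Then the optimal error is $n^{-2k}$ up to a logarithmic factor (Theorem 4.3). This is our main result. We also give a necessary and sufficient condition for the error to vanish, assuming only that the centered log-likelihood has a nondegenerate limit at every power (Theorem 4.1).

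Section 2 reviews the rescaling approach. Section 3 introduces the new reparameterizations, and Section 4 establishes their asymptotic optimality. Section 5 contains two examples, and Section 6 concludes. All proofs are in the appendix.

We write $\|P-Q\|=\sup_A|P(A)-Q(A)|$ for the total variation distance, $TP$ for the image of $P$ under a map $T$, and $|\cdot|$ for the Euclidean norm. Smooth means infinitely differentiable. Positive constants $C$ and $c_0$, and those implicit in $O(\cdot)$, may change from line to line. They may depend on the model, the data sequence, the order of expansion and the exponent $c$. They do not depend on $n$, the powers, the grid size or the transformations.

## 2. Review of the rescaling approach to power posteriors

### 2.1. The LWY transformation

The parameter space $\Theta$ is an open set diffeomorphic to $\mathbb R^q$, and we identify the two when convenient. The prior has a proper density $p$. The log-likelihood $\ell(\theta)=\ln p(\mathbf y|\theta)$ is finite and bounded above. For $b>0$, the power posterior is

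$$\pi_b(d\theta)=\frac{e^{b\ell(\theta)}p(\theta)\,d\theta}{m(\mathbf y|b)},\qquad m(\mathbf y|b)=\int e^{b\ell(\theta)}p(\theta)\,d\theta .$$

Moments under $\pi_b$ carry the subscript $b$. The function $\mathcal U(b)=\partial_b\ln m(\mathbf y|b)$ satisfies $\mathcal U(b)=E_b\ell$ and $\mathcal U'(b)=\mathrm{Var}_b\,\ell$.

A *reparameterization* is a Borel bijection $g:\mathbb R^q\to\Theta$. It may depend on the data and on the grid, but the same $g$ is used at every power. Put $\Delta_b\phi=b^{-1/2}\phi$ and

$$T_b^g=g\circ\Delta_b\circ g^{-1},\qquad e(g,b)=\|T^g_b\pi_1-\pi_b\|=\|\Delta_bg^{-1}\pi_1-g^{-1}\pi_b\|. \tag{1}$$

**Remark 2.1.** LWY stretch about the posterior mean $\bar\phi$. Replacing $g$ by $g(\bar\phi+\cdot)$ puts their map in the form (1), so our lower bounds cover it. Our upper bounds use the freedom to choose the center. When the importance weight $W=d\pi_b/d(T_b^g\pi_1)$ exists, $2e(g,b)$ is the mean of $|W-1|$ under the proposal. Hence $2e(g,b)$ is a lower bound for the standard deviation of the weights.

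### 2.2. Two kinds of grid

A *grid* is a finite set $B\subset(0,1]$ containing $1$. The *standard grid* is $B_S=\{(s/S)^c:1\le s\le S\}$, with $c\ge1$ fixed. We call a grid *independent* if the numbers $\ln b$, for $b\in B\setminus\{1\}$, are linearly independent over the rationals. Almost every grid of a given size is independent.

The distinction matters because $T^g_\rho T^g_b=T^g_{\rho b}$, which gives

$$\|T_\rho^g\pi_b-\pi_{\rho b}\|\le e(g,b)+e(g,\rho b). \tag{2}$$

On the standard grid the same ratio $\rho$ occurs repeatedly, so one map has to perform several tasks.

## 3. New reparameterizations

### 3.1. A locally quadratic reparameterization

Let $q\ge2$, let $\hat\theta$ maximize $\ell$, and put $K_n=\{\ell(\hat\theta)-\ell\}/n$. Under the conditions of Section 4.2, the following map is well defined for large $n$.

**Quadratic reparameterization**

1. Set $u=\{\nabla^2K_n(\hat\theta)\}^{1/2}(\theta-\hat\theta)$. Let $A$ be the array of third derivatives of $K_n$, and $\beta$ the gradient of $\ln p$, both with respect to $u$ at $u=0$.
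2. Set $\gamma_i=(\frac13\sum_jA_{ijj}-\beta_i)/(q-1)$ and
$$V(\phi)=-\tfrac16A(\phi,\phi,\cdot)+(\gamma'\phi)\phi-|\phi|^2\gamma .$$
3. Define $\theta=g_n^*(\phi)$ by $u=\phi+\zeta(\phi/\varepsilon_0)V(\phi)$. Here $\zeta$ is smooth, has compact support and equals one near zero. The fixed number $\varepsilon_0$ is small enough that the second term has Lipschitz constant at most $1/2$.

The map $g_n^*$ is a diffeomorphism, and direct calculation gives

$$\phi'V(\phi)=-\tfrac16A(\phi,\phi,\phi),\qquad \operatorname{div}V(\phi)=-\beta'\phi. \tag{3}$$

Thus it removes both the skewness of the likelihood and the slope of the prior. It is the first step toward the normal form in the volume-preserving Morse lemma of Colin de Verdière and Vey (1979).

### 3.2. Reparameterizations for independent grids

The maps $T_b^g$ commute. So do more flexible maps, such as those that stretch each coordinate by its own function of $b$. On an independent grid, this flexibility brings no gain.

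**Theorem 3.1.** *Let $q\ge2$ and let $B$ be independent. Let $(T_b)_{b\in B}$ be commuting Borel bijections of $\Theta$, with $T_1$ the identity. For every $\varepsilon>0$ there is a smooth diffeomorphism $g$ such that*

$$e(g,b)\le\|T_b\pi_1-\pi_b\|+\varepsilon\qquad\text{for all }b\in B .$$

## 4. Asymptotic properties

We work along a fixed sequence of data sets and usually suppress the index $n$.

### 4.1. A necessary and sufficient condition for vanishing error

**Assumption 1.** There are constants $\kappa_n$ and a finite function $\Lambda$, which is not affine, such that

$$\ln m(\mathbf y|b)-\ln m(\mathbf y|1)-(b-1)\kappa_n\to\Lambda(b)\qquad\text{for every }b>0 .$$

The left side is the posterior cumulant generating function of $\ell-\kappa_n$ at $b-1$. By the continuity theorem for such functions, $\ell-\kappa_n$ has a nondegenerate limit law under every $\pi_b$, and $\Lambda$ is analytic.

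**Theorem 4.1.** *Let $q\ge2$, let Assumption 1 hold, and fix $S\ge6$. There are reparameterizations $g_n$ with $\max_{b\in B_S}e(g_n,b)\to0$ if and only if*

$$\Lambda(b)=\alpha(b-1)-\lambda\ln b\qquad\text{for some }\alpha\in\mathbb R,\ \lambda>0. \tag{4}$$

*In that case the $g_n$ can be taken to be smooth diffeomorphisms.*

Condition (4) says that $\kappa_n+\alpha-\ell$ is asymptotically gamma under the posterior. In many nonregular problems the limit has the form

$$e^{\Lambda(b)}\propto\int\exp\{b\,\xi'h-b|h|^2/2\}\,\tau(dh), \tag{5}$$

where $\xi\in\mathbb R^d$ is the limiting score and $\tau$ is the rescaled prior.

**Corollary 4.1.** *Let $\tau$ be a nonzero, locally finite measure with $\tau(tA)=t^{2\lambda_0}\tau(A)$ for all $t>0$, where $\lambda_0>0$. If $\tau$ is a multiple of Lebesgue measure on a linear subspace, then (5) satisfies (4) for every $\xi$. Otherwise it violates (4) for almost every $\xi$.*

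**Remark 4.1.** Condition (4) does not require the parameter to be identified. See Chen et al. (2018) for chi-squared posterior limits in partially identified models. In contrast, consider a normal mean restricted by $\theta_1>0$, with $\sqrt n\,\bar y\to\xi$ and a bounded prior density that has a positive limit at the origin. Then $\tau$ is Lebesgue measure on a half-space. For almost every $\xi$, neither $\ln\theta_1$ nor any other reparameterization makes the error on $B_S$, $S\ge6$, vanish.

### 4.2. Optimal rates in regular models

We use an infinitely differentiable version of the conditions for Laplace expansions in Kass et al. (1990).

**Condition 1.** $\hat\theta\to\theta^0\in\Theta$. On a closed ball around $\theta^0$, the functions $K_n$ are smooth and converge uniformly, with all derivatives, to a function $K$. The matrix $\nabla^2K(\theta^0)$ is positive definite.

**Condition 2.** For every $\varepsilon>0$, $\liminf_n\inf_{|\theta-\theta^0|\ge\varepsilon}K_n(\theta)>0$.

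**Condition 3.** The prior density is smooth and positive near $\theta^0$.

By Lemma A.3, for each $N$ and each fixed $b>0$,

$$\mathcal U(b)=\ell(\hat\theta)-\sum_{j=0}^{N-1}\frac{\mu_{nj}}{n^jb^{j+1}}+O(n^{-N}),\qquad \mu_{n0}=\frac q2,\quad\mu_{nj}\to\mu_j. \tag{6}$$

The limits are the coefficients of the asymptotic series

$$-\frac{d}{dt}\ln\int e^{-tK(\theta)}p(\theta)\,d\theta\sim\sum_{j\ge0}\mu_jt^{-j-1}\qquad(t\to\infty), \tag{7}$$

with the integral taken near $\theta^0$. We call $\mu_1$ the Bartlett coefficient, because the deviance $2nK_n$ has posterior mean $q+2\mu_1/n+o(n^{-1})$.

**Theorem 4.2.** *Under Conditions 1–3, the following hold for all large $n$.*

*(i) If $q\ge2$, then $e(g_n^*,b)\le C(nb)^{-1}$ for every $b\in(0,1]$.*

*(ii) If $\mu_1\ne0$, then for every $S\ge4$ and every reparameterization $g$,*

$$\max_{b\in B_S,\ b\ge7^{-c}}e(g,b)\ge c_0n^{-1}.$$

For independent grids, define the Hankel matrices and the index

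$$H_j=(\mu_{i+i'})_{0\le i,i'\le j},\qquad k=\inf\{j:\det H_j\le0\}.$$

Since $H_0=q/2$, we have $1\le k\le\infty$.

**Theorem 4.3.** *Under Conditions 1–3, the following hold for all large $n$.*

*(i) Let $q\ge2$ and $k<\infty$. For every independent grid $B$ there is a smooth diffeomorphism $g$ with*

$$e(g,b)\le C(nb)^{-2k}\qquad\text{for all }b\in B .$$

*If $k=\infty$, the same holds with any fixed positive integer in place of $k$.*

*(ii) Let $k<\infty$ and $\det H_k\ne0$. Let $B$ be any grid that meets every closed subinterval of $[1/2,1]$ of length $(\ln n)^{-4}$. For every family $(T_b)_{b\in B}$ of commuting Borel bijections of $\Theta$,*

$$\max_{b\in B,\ b\ge1/2}\|T_b\pi_1-\pi_b\|\ge c_0\,n^{-2k}(\ln n)^{-2k-4}.$$

*In particular, this bound holds for $T_b=T_b^g$ with any reparameterization $g$.*

**Remark 4.2.** For part (i), we approximate the deviance by a sum of $k$ independent gamma variables, each of which can be rescaled by its own factor. Such sums are studied by Bondesson (1992) and James et al. (2008). Furman et al. (2020) fit them by moment matching in another setting, and the case $k=1$ is the Bayesian Bartlett correction. For part (ii), we show that accurate commuting maps force a matrix of divided differences of $\mathcal U$, of the kind studied by Löwner (1934), to be close to a covariance matrix. A negative Hankel determinant limits how close it can be.

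**Remark 4.3.** Under the nondegeneracy conditions of the two theorems, an arbitrarily small perturbation of a fine standard grid changes the optimal exponent from $1$ to $2k$. The maps that exploit the perturbation are highly oscillatory. They show that the exponent in (ii) is sharp, and we do not propose them as an algorithm.

## 5. Examples

### 5.1. Linear regression models

Consider Gaussian linear regression with known variance, a fixed normal prior and $q\ge2$ coefficients. Suppose $\hat\theta\to\theta^0$ and the normalized Gram matrix has a positive definite limit. After an affine change of variables, $K(\theta)=|\theta|^2/2$ and the coordinates have independent priors $N(d_i,1/v_i)$. The left side of (7), with the integral over $\mathbb R^q$, equals

$$\sum_{i=1}^q\left\{\frac1{2(t+v_i)}+\frac{v_i^2d_i^2}{2(t+v_i)^2}\right\}.$$

Hence $\mu_1=\frac12\sum_i(v_i^2d_i^2-v_i)$. If a polynomial $P$ of degree at most $j$ has coefficient vector $\mathbf p$, then

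$$\mathbf p'H_j\mathbf p=\sum_{i=1}^q\left\{\tfrac12P(-v_i)^2+v_i^2d_i^2P(-v_i)P'(-v_i)\right\}. \tag{8}$$

Let $r$ be the number of distinct $v_i$, and let $P_0$ be the monic polynomial of degree $r$ that vanishes at the points $-v_i$. For $P=P_0-\varepsilon P_0'$, the form (8) equals

$$-\varepsilon\sum_iv_i^2d_i^2P_0'(-v_i)^2+O(\varepsilon^2).$$

So $H_r$ has a negative eigenvalue whenever $d\ne0$. On the other hand, $H_{r-1}$ is positive definite at $d=0$, and therefore for small $d$.

Thus $k=r$ and $\det H_k<0$ when the prior mean is close to, but different from, $\theta^0$. The optimal exponent in Theorem 4.3 is then $2r$, and all of $2,4,\dots,2q$ occur.

In this model, affine maps with a moving center transport the power posteriors exactly. Commutativity therefore cannot be dropped from Theorem 4.3(ii).

### 5.2. Poisson models

Consider $q\ge2$ Poisson samples of size $n$ whose means tend to one. Give the rates independent gamma priors with shape and rate $a$. With $\psi$ the digamma function, the left side of (7) is

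$$q\{\ln(t+a)-\psi(t+a)\}=\frac q{2(t+a)}+\frac q{12(t+a)^2}+O(t^{-4}).$$

Hence $\mu_1=q(1/12-a/2)$, $\mu_2=q(a^2/2-a/6)$ and $\det H_1=-q^2/144$. The optimal exponent is $1$ on the standard grid when $a\ne1/6$. It is $2$ on fine independent grids for every $a$.

## 6. Concluding remarks

In nondegenerate regular models with at least two parameters, a locally quadratic change of variables is rate optimal for the LWY transformation on the standard grid. On fine independent grids, the optimal exponent is determined by how many Laplace coefficients can be the moments of a positive measure.

Our upper bounds concern total variation and do not control the variance of the importance weights. We have not determined whether the logarithmic factor in Theorem 4.3 is needed. The optimal rate also remains open when $\det H_k=0$, and for independent grids of fixed size.

## Appendix A

### A.1. Two lemmas

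Call $(Q_b)_{b\in B}$ a *tilted family with statistic $X$* if $dQ_b\propto e^{(b-1)X}dQ_1$. The power posteriors form such a family, with $X$ equal to $\ell$ minus any constant. For laws on the line and $0<\eta<1$, put

$$d_\eta(\nu,\nu')=\tfrac12\sum_{j\in\mathbb Z}|\nu(I_j)-\nu'(I_j)|\le\|\nu-\nu'\|,\qquad I_j=[j\eta,(j+1)\eta).$$

**Lemma A.1.** *Let $q\ge2$. Let $(P_b)$ and $(P_b')$ be tilted families on $\mathbb R^q$ with Lebesgue densities and statistics $X$ and $X'$. There is a smooth diffeomorphism $h$ of $\mathbb R^q$ such that*

$$\|hP_b-P_b'\|\le d_\eta(XP_b,X'P_b')+2\eta\qquad\text{for all }b\in B .$$

*Proof.* Let $a_{bj}=\min\{P_b(X\in I_j),P_b'(X'\in I_j)\}$, so that $\sum_ja_{bj}=1-d_\eta(XP_b,X'P'_b)$. Choose a finite set $\mathcal J$ of indices with $a_{1j}>0$ such that $\sum_{j\notin\mathcal J}a_{bj}\le\eta/2$ for all $b\in B$. For $j\in\mathcal J$, put $R_j=P_1(\cdot\,|X\in I_j)$ and $R_j'=P_1'(\cdot\,|X'\in I_j)$. Since $|b-1|\le1$,

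$$P_b\ge e^{-\eta}\sum_{j\in\mathcal J}a_{bj}R_j,\qquad P_b'\ge e^{-\eta}\sum_{j\in\mathcal J}a_{bj}R_j'.$$

It suffices to find $h$ with $\|hR_j-R_j'\|\le\eta/2$ for all $j\in\mathcal J$. The common mass of $hP_b$ and $P'_b$ is then at least $e^{-\eta}(1-\eta/2)\sum_{j\in\mathcal J}a_{bj}$, which gives the claim.

The $R_j$ are mutually singular, so disjoint compact sets carry almost all of their mass. Inside disjoint neighborhoods of these sets, approximate their densities in $L^1$ by step densities on finitely many boxes with rational masses. Do the same for the $R_j'$, and let $N$ be a common denominator. Cut the boxes into slabs of mass $1/N$ and shrink the slabs slightly.

In this way $R_j$ is within $\eta/4$ of the equal mixture of uniform laws on closed boxes $C_{j1},\dots,C_{jN}$, with all the $C_{ji}$ disjoint. The same holds for $R_j'$, with boxes $C'_{ji}$.

The positive diagonal affine maps $C_{ji}\to C'_{ji}$ extend to a single diffeomorphism, by the argument of the disc theorem (Palais, 1960). First shrink the boxes affinely to small cubes of a common size. Then translate the cubes to the centers of their targets without collisions, which is possible because $q\ge2$. Finally expand them. Each motion is the flow of a time-dependent vector field near the moving boxes, and a cutoff extends this field to $\mathbb R^q$. The resulting $h$ has the required property. ∎

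Apply Lemma A.1 with $P_b=\pi_b$ and put $g=h^{-1}$. By (1) and the triangle inequality,

$$e(g,b)\le\|\Delta_bP_1'-P_b'\|+d_\eta(X\pi_1,X'P_1')+d_\eta(X\pi_b,X'P_b')+4\eta. \tag{9}$$

**Lemma A.2.** *Let $B$ be independent. Let $(Q_b)$ be an atomless tilted family with statistic $Y$ on a standard Borel space $\Omega$. Let $(T_b)$ be commuting Borel bijections of $\Omega$, with $T_1$ the identity. For every $\varepsilon>0$ there is a tilted family $(P'_b)$ on $\mathbb R^q$, with Lebesgue densities and statistic $X'$, such that*

$$X'P_b'=YQ_b,\qquad\|\Delta_bP_1'-P_b'\|\le\|T_bQ_1-Q_b\|+\varepsilon\qquad(b\in B).$$

*Proof.* We use the standard device of averaging over a Følner set. Write $B\setminus\{1\}=\{b_1,\dots,b_S\}$. For $\mathbf j\in\mathbb Z^S$, put

$$T^{\mathbf j}=\prod_sT_{b_s}^{j_s},\qquad\sigma^{\mathbf j}=\prod_sb_s^{-j_s/2}.$$

Let $F=\{1,\dots,M\}^S$ with $M\ge1/\varepsilon$. By independence, the numbers $\sigma^{\mathbf j}$ are distinct. Hence there is a ball $O\subset\mathbb R^q$ whose dilates $\sigma^{\mathbf j}O$, $\mathbf j\in F$, are disjoint.

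The probability measure $|F|^{-1}\sum_{\mathbf j\in F}T^{-\mathbf j}Q_1$ is atomless. Any two atomless standard Borel probability spaces are Borel isomorphic (Kechris, 1995, Theorem 17.41). So a Borel bijection $\iota:\Omega\to O$ carries this measure to the uniform law. Define

$$\Psi(\mathbf j,\omega)=\sigma^{\mathbf j}\iota(T^{-\mathbf j}\omega).$$

Let $P'_b$ be the law of $\Psi(\mathbf J,\omega)$, where $\mathbf J$ is uniform on $F$ and independent of $\omega\sim Q_b$. This law has a Lebesgue density. Since $\Psi$ is injective on $F\times\Omega$, we may set $X'(\Psi(\mathbf j,\omega))=Y(\omega)$ there. Then $(P'_b)$ is tilted with statistic $X'$, and $X'P'_b=YQ_b$.

Let $\mathbf e_s$ be the $s$th unit vector. Commutativity gives

$$\Delta_{b_s}\Psi(\mathbf j,\omega)=\Psi(\mathbf j+\mathbf e_s,T_{b_s}\omega).$$

The laws of $\mathbf J$ and $\mathbf J+\mathbf e_s$ are at distance $1/M$, and the inequality follows. ∎

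### A.2. Proof of Theorem 3.1

Apply Lemma A.2 with $Q_b=\pi_b$, $Y=\ell$ and $\varepsilon/2$. Then use (9) with $X=\ell$ and $\eta\le\varepsilon/8$. Both $d_\eta$ terms vanish. ∎

### A.3. Proofs of Theorem 4.1 and Corollary 4.1

*Necessity.* For $0<t<1$, the Hellinger integral $\int(dP)^t(dQ)^{1-t}$ is unchanged when one Borel bijection is applied to both measures. By Hölder's inequality, it is uniformly continuous in total variation. For the pair $(\pi_a,\pi_b)$, its logarithm tends to

$$\Lambda(ta+(1-t)b)-t\Lambda(a)-(1-t)\Lambda(b).$$

Take $a=(1/S)^c$, $b=(2/S)^c$ and $\rho\in\{2^c,3^c\}$. Both $\rho a$ and $\rho b$ belong to $B_S$. By (2), the pairs $(\pi_a,\pi_b)$ and $(\pi_{\rho a},\pi_{\rho b})$ have the same limiting Hellinger integrals.

Hence $\Lambda(\rho x)-\Lambda(x)$ is affine on $[a,b]$, and by analyticity on $(0,\infty)$. The continuous function $x^2\Lambda''(x)$ is therefore invariant when $x$ is multiplied by $2^c$ or $3^c$. These numbers generate a dense multiplicative group, so the function is a constant $\lambda$. Since $\Lambda$ is convex and not affine, $\lambda>0$. Together with $\Lambda(1)=0$, this gives (4).

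*Sufficiency.* Let $P_b'$ have density proportional to $|\phi|^{2\lambda-q}e^{-b|\phi|^2}$, and let $X'=\alpha-|\phi|^2$. Then $\Delta_bP'_1=P'_b$. By (4), the law of $X=\ell-\kappa_n$ under $\pi_b$ converges weakly to the continuous law $X'P'_b$. For fixed $\eta$, the $d_\eta$ terms in (9) tend to zero by Scheffé's lemma. Letting $\eta$ tend to zero slowly completes the proof. ∎

*The corollary.* Put $F(\xi)=\int e^{\xi'h-|h|^2/2}\tau(dh)$. The integral in (5) equals $b^{-\lambda_0}F(\sqrt b\,\xi)$. For Lebesgue measure on a subspace, (4) follows by Gaussian integration.

Conversely, suppose (4) holds for a set of $\xi$ of positive Lebesgue measure. For each such $\xi$, letting $b\to0$ gives $\lambda=\lambda_0$. Thus $\ln F(t\xi)=\ln F(0)+\alpha t^2$ for $t>0$.

Under the probability law proportional to $e^{-|h|^2/2}\tau(dh)$, all cumulants of $\xi'h$ other than the second therefore vanish. They are polynomials in $\xi$, so they vanish identically. This law is thus a centered normal law on a subspace. Consequently $\tau$ has a continuous positive density on that subspace, and homogeneity forces the density to be constant. ∎

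### A.4. Two more lemmas

Put $Z_n(t)=\int e^{-tK_n}p\,d\theta$, so that $m(\mathbf y|b)=e^{b\ell(\hat\theta)}Z_n(nb)$. Conditions 1–3 are assumed from now on, and $n$ is large.

**Lemma A.3.** *There is $x_0>0$ such that the prior law of $K_n$ has a density $x^{q/2-1}f_n(x)$ on $(0,x_0)$. For every $N\ge1$,*

$$f_n(x)=\sum_{j<N}f_{nj}x^j+O(x^N),$$

*where each $f_{nj}$ converges and $\lim f_{n0}>0$. Uniformly for large complex $t$ with $\operatorname{Re}t\ge|t|/2$,*

$$\ln Z_n(t)=\ln\{f_{n0}\Gamma(q/2)\}-\frac q2\ln t+\sum_{j=1}^{N-1}\frac{\mu_{nj}}{j\,t^j}+O(|t|^{-N}). \tag{10}$$

*Consequently (6) and (7) hold, and (6) holds uniformly on the complex disc $|b-1|\le1/4$.*

*Proof.* Write $K_n(\hat\theta+u)=u'A_n(u)u$, where $A_n(u)=\int_0^1(1-s)\nabla^2K_n(\hat\theta+su)\,ds$. On a fixed neighborhood of zero, $v=A_n(u)^{1/2}u$ defines diffeomorphisms that converge with all derivatives. In these coordinates $K_n=|v|^2$, and the prior density $p_n(v)$ converges with all derivatives. By Condition 2, the neighborhood contains $\{K_n<x_0\}$ for a small fixed $x_0$.

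Polar coordinates give $f_n(x)=\frac12\int_{|\omega|=1}p_n(\sqrt x\,\omega)\,d\omega$. Odd Taylor terms integrate to zero, which proves the first claim. Termwise integration then gives

$$Z_n(t)=\sum_{j<N}f_{nj}\Gamma(q/2+j)\,t^{-q/2-j}+O(|t|^{-q/2-N}), \tag{11}$$

because $\{K_n\ge x_0\}$ contributes an exponentially small amount. Taking logarithms yields (10) and defines the $\mu_{nj}$. They are continuous functions of the $f_{nj}$, so they converge to the coefficients obtained from $K$. Cauchy's estimate justifies differentiating the expansion. ∎

**Lemma A.4.** *Let $m\ge1$ and let $H_{m-1}$ be positive definite. There are numbers $w_1,\dots,w_m>0$ and real $z_1,\dots,z_m$, depending on $n$ and bounded in $n$, such that*

$$\sum_iw_iz_i^j=\mu_{nj}\qquad(0\le j\le2m-1). \tag{12}$$

*Let $G_i$ be independent gamma variables with shapes $w_i$ and unit rate. For $t=nb\ge C$, the law of $K_n$ under $\pi_b$ is within $Ct^{-2m}$ in total variation of the law of $\sum_iG_i/(t-z_i)$.*

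*Proof.* We use Gaussian quadrature (Akhiezer, 1965, Chapter 1). Any $2m$ real numbers whose $m\times m$ Hankel matrix is positive definite are the first $2m$ moments of a positive measure with $m$ atoms. The atoms are the roots of the associated monic orthogonal polynomial of degree $m$. Its coefficients converge as $n\to\infty$, so the roots are bounded. This gives (12), and $\sum_iw_i=q/2$.

The variable $\sum_iG_i/(t-z_i)$ has density proportional to

$$e^{-tx}x^{q/2-1}\tilde f(x),\qquad\tilde f(x)=E\exp\Big(x\sum_iz_iV_i\Big),$$

where $(V_i)$ is Dirichlet with parameters $(w_i)$. The integral of this function is $\Gamma(q/2)\prod_i(t-z_i)^{-w_i}$. By (10) and (12), the logarithm of this integral differs from $\ln\{Z_n(t)/f_{n0}\}$ by $O(t^{-2m})$.

Comparing coefficients as in (11) gives $f_n(x)/f_{n0}-\tilde f(x)=O(x^{2m})$ on $(0,x_0)$. After multiplication by $e^{-tx}x^{q/2-1}$, this difference has $L^1$ norm $O(t^{-q/2-2m})$. Both unnormalized measures have total mass of order $t^{-q/2}$ and exponentially small mass on $[x_0,\infty)$. Normalizing proves the claim. ∎

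### A.5. Proof of Theorem 4.2

(i) By (3), in the coordinates $\phi=(g_n^*)^{-1}(\theta)$ we have $K_n=|\phi|^2/2+O(|\phi|^4)$. The prior density, including the Jacobian, is a constant times $1+O(|\phi|^2)$.

Put $t=nb$ and divide by this constant. On a small fixed ball, the unnormalized power posterior density differs from $e^{-t|\phi|^2/2}$ by at most

$$C(t|\phi|^4+|\phi|^2)e^{-t|\phi|^2/4}.$$

Outside the ball, both have exponentially small mass. Therefore $\|(g_n^*)^{-1}\pi_b-N(0,I_q/t)\|\le C/t$, and this bound is trivial for bounded $t$. Since $\Delta_bN(0,I_q/n)=N(0,I_q/t)$, the claim follows from (1).

(ii) Put $\rho=2^c$ and $a=(\lfloor S/4\rfloor/S)^c\in[7^{-c},4^{-c}]$. The points $a$, $\rho a$ and $\rho^2a$ belong to $B_S$. Let $\delta$ be the largest error at these three points. Bijections preserve total variation, so (2) gives

$$\Big|\,\|\pi_a-\pi_{\rho a}\|-\|\pi_{\rho a}-\pi_{\rho^2a}\|\,\Big|\le4\delta. \tag{13}$$

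Let $\chi(r)$ be the distance between the gamma laws with shape $q/2$ and rates $1$ and $r>1$. If $F$ is the distribution function of the first, then

$$\chi(r)=\max_x\{F(rx)-F(x)\},$$

with maximizer $x_r=q\ln r/\{2(r-1)\}$. Thus $\chi$ is smooth and $\chi'(r)=x_rF'(rx_r)>0$.

Likelihood ratios between power posteriors are functions of $K_n$. The distances in (13) are therefore distances between laws of $K_n$. Apply Lemma A.4 with $m=1$, so that $z_1=2\mu_{n1}/q$. For $b\in\{a,\rho a\}$,

$$\|\pi_b-\pi_{\rho b}\|=\chi\Big(\frac{n\rho b-z_1}{nb-z_1}\Big)+O(n^{-2})=\chi(\rho)+\chi'(\rho)\frac{(\rho-1)z_1}{nb}+O(n^{-2}).$$

Substitution in (13) gives

$$4\delta\ge\chi'(\rho)\frac{(\rho-1)^2|z_1|}{n\rho a}-O(n^{-2}).$$

Since $z_1\to2\mu_1/q\ne0$, the claim follows. ∎

### A.6. Proof of Theorem 4.3

(i) Let $m=k$, or let $m$ be any positive integer if $k=\infty$. Then $H_{m-1}$ is positive definite and Lemma A.4 applies. The claimed bound is trivial when $nb$ is bounded. We may therefore remove such points from $B$ and assume $nb\ge C>\max_i|z_i|$.

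On $\Omega=(0,\infty)^m$, let $Q_b$ be the product of the gamma laws with shapes $w_i$ and rates $nb-z_i$. This is a tilted family with statistic $Y=-n\sum_ix_i$. Let $T_b$ multiply $x_i$ by $(n-z_i)/(nb-z_i)$. These maps commute and satisfy $T_bQ_1=Q_b$.

Apply Lemma A.2, and then (9) with $X=-nK_n$. By Lemma A.4,

$$e(g,b)\le\varepsilon+Cn^{-2m}+C(nb)^{-2m}+4\eta .$$

Taking $\varepsilon=\eta=n^{-2m}$ proves (i).

(ii) Put

$$L=\ln n,\qquad I=[1-1/L,1],\qquad D=nK_n,\qquad M=(8k+8)L,\qquad\bar D=\min(D,M),$$

and write $u(b)=E_bD=\ell(\hat\theta)-\mathcal U(b)$. Let

$$\delta=\max\Big\{n^{-2k-1},\ \max_{b\in B\cap I}\|T_b\pi_1-\pi_b\|\Big\}.$$

By (11), $E_be^{D/4}\le C$ for $b\in I$. Hence

$$E_b\big[(1+D^2)1\{D>M\}\big]=O(\delta)\qquad(b\in I). \tag{14}$$

*Step 1: two expressions for one measure.* Fix $a,b,x\in B\cap I$. Put $S_b=T_bT_a^{-1}$, so that $\|S_b\pi_a-\pi_b\|\le2\delta$. Also put

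$$r_b=\frac{d\pi_b}{d\pi_a}=e^{-(b-a)D}\,\frac{Z_n(na)}{Z_n(nb)}.$$

Define $S_x$ and $r_x$ in the same way. Since $M/L$ is constant, $r_b$ and $r_x$ lie in $[1/C,C]$ on $\{D\le M\}$.

By commutativity, the measure $\nu=S_bS_x\pi_a=S_xS_b\pi_a$ satisfies

$$\|\nu-S_b\pi_x\|\le2\delta,\qquad\|\nu-S_x\pi_b\|\le2\delta. \tag{15}$$

Define

$$F=(r_x\circ S_b^{-1})\,r_b,\qquad\tilde F=(r_b\circ S_x^{-1})\,r_x,$$

$$A_b=\{D\circ S_b^{-1}\le M\},\qquad A_x=\{D\circ S_x^{-1}\le M\}.$$

We have $S_b\pi_x=(r_x\circ S_b^{-1})\,S_b\pi_a$, and the factor $r_x\circ S_b^{-1}$ is bounded on $A_b$. So the restrictions of $\nu$ and $F\pi_a$ to $A_b$ differ by $O(\delta)$ in total variation. The same holds for $\nu$ and $\tilde F\pi_a$ on $A_x$.

Let $G=A_b\cap A_x\cap\{D\le M\}$. By (14) and (15), $\nu(A_b^c)$ and $\nu(A_x^c)$ are $O(\delta)$. Moreover,

$$\nu(A_b\cap\{D>M\})\le C\pi_b(D>M)+O(\delta)=O(\delta).$$

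Thus $\nu(G^c)=O(\delta)$. On $G$, both $F$ and $\tilde F$ lie in $[1/C,C]$, and $\int_G|F-\tilde F|\,d\pi_a=O(\delta)$. It follows that

$$\int_G|\ln F-\ln\tilde F|\,d\nu=O(\delta). \tag{16}$$

The normalizing constants cancel in $\ln F-\ln\tilde F$. On $G$, this difference equals

$$(x-b)\bar D-(x-a)\,\bar D\circ S_b^{-1}+(b-a)\,\bar D\circ S_x^{-1}. \tag{17}$$

Each term of (17) is bounded on all of $\Theta$ by the constant $M/L$. So (16) shows that the $\nu$-integral of (17) over $\Theta$ is $O(\delta)$. Using (15), replace $\nu$ by $S_b\pi_x$ in the first two terms and by $S_x\pi_b$ in the third. Together with (14), this gives

$$\Phi(x):=(x-b)E_x[\bar D\circ S_b]-(x-a)u(x)+(b-a)u(b)=O(\delta)\qquad(x\in B\cap I). \tag{18}$$

*Step 2: differentiating in $x$.* The map $T_x$ does not appear in $\Phi$. By Lemma A.3, $|Z_n(nx)|$ is of order $n^{-q/2}$ on the complex disc $|x-1|\le1/4$. Hence $\Phi$ is analytic and bounded by $CL$ on that disc.

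Let $P$ be the Taylor polynomial of $\Phi$ at $1$, of degree $N=\lceil L\rceil$. On $I$, both $\Phi-P$ and $\Phi'-P'$ are $O(LN(4/L)^N)$, which is smaller than every power of $n$. Markov's inequality for polynomials on an interval of length $1/L$ states that

$$\sup_I|P'|\le2N^2L\sup_I|P|.$$

Every point of $I$ is within $L^{-4}$ of $B\cap I$. So (18) gives

$$\sup_I|P|\le C\delta+2N^2L^{-3}\sup_I|P| .$$

Since $N^2L^{-3}\to0$, we obtain $\sup_I|P|=O(\delta)$, and hence $\Phi'(a)=O(L^3\delta)$.

For bounded $f$, we have $\partial_xE_xf=-\mathrm{Cov}_x(f,D)$. Therefore

$$\Phi'(a)=E_a[\bar D\circ S_b]+(b-a)\,\mathrm{Cov}_a(\bar D\circ S_b,D)-u(a).$$

The first term is $u(b)+O(L\delta)$, so

$$(b-a)\,\mathrm{Cov}_a(\bar D\circ S_b,D)=\mathcal U(b)-\mathcal U(a)+O(L^3\delta). \tag{19}$$

*Step 3: a covariance matrix.* In the covariance in (19), replace $D$ by $\bar D$, and then $\pi_a$ by $T_a\pi_1$. These replacements change it by $O(L^2\delta)$ and turn it into

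$$\Sigma(a,b)=\mathrm{Cov}_1(\bar D\circ T_a,\ \bar D\circ T_b).$$

In the same way, $\Sigma(a,a)=\mathcal U'(a)+O(L^2\delta)$.

Choose $b_0,\dots,b_k\in B\cap I$ with mutual distances at least $1/(2kL)$. Let $\mathcal L$ be the matrix with entries

$$\mathcal L_{ss}=\mathcal U'(b_s),\qquad\mathcal L_{ss'}=\frac{\mathcal U(b_s)-\mathcal U(b_{s'})}{b_s-b_{s'}}\quad(s\ne s').$$

By (19), $\mathcal L_{ss'}=\Sigma(b_s,b_{s'})+O(L^4\delta)$. Since covariance matrices are positive semidefinite,

$$\mathbf a'\mathcal L\mathbf a\ge-CL^4\delta\,|\mathbf a|^2\qquad\text{for every }\mathbf a\in\mathbb R^{k+1}. \tag{20}$$

*Step 4: a negative direction.* Use (6) through the term $j=2k$. The remainder is analytic and $O(n^{-2k-1})$ on the disc, so its divided differences on $I$ obey the same bound. Hence

$$\mathcal L_{ss'}=\sum_{i+j\le2k}\mu_{n,i+j}\,n^{-i-j}\,b_s^{-i-1}b_{s'}^{-j-1}+O(n^{-2k-1}). \tag{21}$$

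Since $\det H_k<0$, there is a fixed vector $\mathbf p=(p_0,\dots,p_k)'$ with $\mathbf p'H_k\mathbf p<0$. Choose $\mathbf a=(a_0,\dots,a_k)'$ to solve the Vandermonde system

$$\sum_{s=0}^ka_sb_s^{-i-1}=p_in^{i-k}\qquad(0\le i\le k).$$

The right side is bounded, and the nodes $1/b_s$ are at least $1/(2kL)$ apart. Lagrange's interpolation formula therefore gives $|\mathbf a|=O(L^k)$.

Put $y_i=n^{-i}\sum_sa_sb_s^{-i-1}$. Then $y_i=p_in^{-k}$ for $i\le k$, and $y_i=O(L^kn^{-k-1})$ for $k<i\le2k$. By (21),

$$\mathbf a'\mathcal L\mathbf a=\sum_{i+j\le2k}\mu_{n,i+j}\,y_iy_j+O(L^{2k}n^{-2k-1})=n^{-2k}\{\mathbf p'H_k\mathbf p+o(1)\}.$$

Comparison with (20) yields $\delta\ge c_0n^{-2k}L^{-2k-4}$. For large $n$ this exceeds $n^{-2k-1}$. Hence $\delta$ equals $\max_{b\in B\cap I}\|T_b\pi_1-\pi_b\|$, and (ii) follows. ∎

## References

Akhiezer, N.I., 1965. The Classical Moment Problem and Some Related Questions in Analysis. Oliver & Boyd.

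Avella Medina, M., Montiel Olea, J.L., Rush, C., Velez, A., 2022. On the robustness to misspecification of α-posteriors and their variational approximations. J. Mach. Learn. Res. 23 (147), 1–51.

Bickel, P.J., Ghosh, J.K., 1990. A decomposition for the likelihood ratio statistic and the Bartlett correction: A Bayesian argument. Ann. Statist. 18, 1070–1090.

Bondesson, L., 1992. Generalized Gamma Convolutions and Related Classes of Distributions and Densities. Springer.

Borges, R., Pfanzagl, J., 1965. One-parameter exponential families generated by transformation groups. Ann. Math. Statist. 36, 261–271.

Chen, X., Christensen, T.M., Tamer, E., 2018. Monte Carlo confidence sets for identified sets. Econometrica 86, 1965–2018.

Colin de Verdière, Y., Vey, J., 1979. Le lemme de Morse isochore. Topology 18, 283–293.

Ferguson, T.S., 1962. Location and scale parameters in exponential families of distributions. Ann. Math. Statist. 33, 986–1001.

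Friel, N., Pettitt, A.N., 2008. Marginal likelihood estimation via power posteriors. J. R. Stat. Soc. Ser. B 70, 589–607.

Furman, E., Hackmann, D., Kuznetsov, A., 2020. On log-normal convolutions: An analytical–numerical method with applications to economic capital determination. Insurance Math. Econom. 90, 120–134.

James, L.F., Roynette, B., Yor, M., 2008. Generalized gamma convolutions, Dirichlet means, Thorin measures, with explicit examples. Probab. Surv. 5, 346–415.

Kass, R.E., Tierney, L., Kadane, J.B., 1990. The validity of posterior expansions based on Laplace's method. In: Bayesian and Likelihood Methods in Statistics and Econometrics. North-Holland, pp. 473–488.

Kechris, A.S., 1995. Classical Descriptive Set Theory. Springer.

Li, Y., Wang, N., Yu, J., 2023. Improved marginal likelihood estimation via power posteriors and importance sampling. J. Econometrics 234, 28–52.

Lindley, D.V., 1958. Fiducial distributions and Bayes' theorem. J. R. Stat. Soc. Ser. B 20, 102–107.

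Löwner, K., 1934. Über monotone Matrixfunktionen. Math. Z. 38, 177–216.

Palais, R.S., 1960. Extending diffeomorphisms. Proc. Amer. Math. Soc. 11, 274–277.

Ray, R., Avella Medina, M., Rush, C., 2026. Statistical guarantees for data-driven posterior tempering. arXiv:2601.09122.

Tawn, N.G., Roberts, G.O., 2019. Accelerating parallel tempering: Quantile tempering algorithm (QuanTA). Adv. Appl. Probab. 51, 802–834.

Xie, W., Lewis, P.O., Fan, Y., Kuo, L., Chen, M.H., 2011. Improving marginal likelihood estimation for Bayesian phylogenetic model selection. Syst. Biol. 60, 150–160.
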